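# On the minimax risk of high order regression estimators under random design

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed error variance, a random design is asymptotically as good as a regular one for estimating a smooth regression function. We show that this fails for every estimator if the errors are very small and the function is very smooth, and we compute the loss. The criterion is the unconditional minimax mean squared error at an interior point, for a univariate design and Gaussian errors. It is determined to logarithmic accuracy in two cases: a bounded $k$-th derivative with $k\to\infty$ slowly, and Gevrey classes with zero or exponentially small errors. In both cases the risk behaves like a geometric mean of equidistant risks at reduced sample sizes, and one elementary function describes the reduction. For exact data and $k\to\infty$ the efficiency of a uniform random design is about $0.381$.

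## 1 Introduction

Suppose that the value $r(t)$ is to be estimated from the observations

$$Y_i=r(T_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design points are independent with a bounded density $f$ on $[0,1]$, which is continuous and positive at $t\in(0,1)$. The $\varepsilon_i$ are independent standard normal variables, independent of the design. The level $\sigma\ge0$ may depend on $n$. We write $N=nf(t)$.

The effect of a random design on kernel estimators has been debated at length. It multiplies the variance of the convolution type estimator of Gasser and Müller (1979) by $3/2$, see Chu and Marron (1991). Local polynomials avoid this factor (Fan, 1993), but their unconditional variance may be infinite (Seifert and Gasser, 1996). Herrmann (1996) smoothed the integration limits of the convolution type estimator and obtained the mean squared error of a regular design, unconditionally. For fixed $\sigma$, the equivalence theory of Brown, Cai, Low and Zhang (2002) confirms that nothing has to be lost.

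Herrmann reports one exception in her simulations. With a rapidly varying regression function, few observations and a very small variance, smoothing the design caused a substantial bias. This raises the question whether a better estimator can always remove the effect of a random design, or whether some loss is unavoidable.

The results for small errors that we know of do not settle this for high orders of smoothness. With exact data, random points attain the optimal order of convergence in most cases (Kohler and Krzyżak, 2013, Krieg, Novak and Sonnleitner, 2022, and the survey by Krieg and Ullrich, 2026). But orders cannot measure efficiency, since an unspecified factor $C^k$ in a risk of order $n^{-2k}$ is an unspecified factor in the sample size. For a given design the optimal error is characterized by a perfect spline (Micchelli, Rivlin and Winograd, 1976), which depends implicitly on all design points. For band-limited functions, Nordio, Chiasserini and Viterbo (2007) observed numerically that random sampling becomes ill-conditioned well before the Nyquist rate is reached.

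Here we compute the loss. The next section states the results and the efficiencies that follow from them. The third section proves matching upper and lower bounds. Their analytic core, a free boundary problem in the complex plane, is treated in the Appendix.

Several tools are borrowed: pseudoanalytic extension (Dyn'kin, 1993), Volberg's (1982) way of applying the maximum principle to such extensions, Blaschke products as extremal functions (Fisher and Micchelli, 1980), and comb mappings (see Eremenko and Yuditskii, 2012).

## 2 Comparison of random and equidistant designs

For a class $\mathcal F$ of regression functions let

$$R_n=\inf_{\hat r}\sup_{r\in\mathcal F}E\{\hat r-r(t)\}^2 .$$

The expectation includes the design, and the infimum is over all estimators, which may use $f$ and $\sigma$. We also consider the conditional risk of the best linear estimator (compare Donoho, 1994),

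$$R_n^L=\min_{W}\Big[\sup_{r\in\mathcal F}\Big\{\sum_i W_ir(T_i)-r(t)\Big\}^2+\sigma^2\sum_i W_i^2\Big].$$

Its weights do not involve $f$, and $R_n\le ER_n^L$. All results are expressed through the function

$$\nu(\theta)=\frac2\pi\int_{-1}^1\frac{u^2\sin\theta}{1-2u\cos\theta+u^2}\,du=\cos2\theta+\frac4\pi\sin\theta\Big(1+\cos\theta\,\log\tan\frac\theta2\Big) \tag{2.1}$$

on $(0,\pi)$. Integration by parts gives

$$\nu(\theta)=1-\frac4\pi\int_0^1u\arctan\frac{2u\sin\theta}{1-u^2}\,du .$$

Thus $\nu$ decreases from $1$ at the ends of the interval to $4/\pi-1$ at its midpoint.

### 2.1 Smoothness of high finite order

In **case A** the class consists of all $r\in C^k[0,1]$ with $\|r\|_\infty\le1$ and $\|r^{(k)}\|_\infty\le1$. Let $h=(\sigma^2/N)^{1/(2k+1)}$ be the usual bandwidth scale. We assume that

$$k\to\infty,\qquad k^2/n\to0,\qquad k^2h\to0. \tag{2.2}$$

For $a\geq 0$ define

$$\Psi(a)=\exp\Big\{\frac1\pi\int_0^\pi\log\max\Big(a,\frac1{\pi\nu(\theta)}\Big)\,d\theta\Big\}.$$

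**Theorem 1:** *In case A, under (2.2),*

$$R_n^{1/(2k)}=\{1+o(1)\}\,\frac{\Psi(Nh)}{N}.$$

*The same formula holds with $ER_n^L$ in place of $R_n$.*

In particular the formula holds uniformly in $0\le\sigma\le1$ if first $n\to\infty$ and then $k\to\infty$.

### 2.2 Infinite smoothness

In **case B** the class is fixed. For some $\gamma>1$ it is the Gevrey class of all $r$ with $\|r^{(j)}\|_\infty\le(j!)^\gamma$ for every $j\ge0$. We assume that

$$N^{-1/\gamma}\log\sigma\to-\tau,\qquad 0<\tau\le\infty, \tag{2.3}$$

which includes exact data.

**Theorem 2:** *In case B, under (2.3),*

$$N^{-1/\gamma}\log R_n\to-\frac2\pi\int_0^\pi\min\big(\tau,\ \gamma\{\pi\nu(\theta)\}^{1/\gamma}\big)\,d\theta .$$

*The same formula holds with $ER_n^L$ in place of $R_n$.*

### 2.3 Relative efficiency

The benchmark is obtained by replacing $\nu$ by $1$. Part (i) of the next theorem is essentially classical.

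**Theorem 3:** *Assume (2.2) and $Nh\to a<\infty$ in case A, and (2.3) in case B.*

*(i) For the fixed design $T_i=(i-\frac12)/n$ with $n$ even, $t=\frac12$ and $N=n$, we have in the two cases*

$$NR_n^{1/(2k)}\to\max(a,1/\pi),\qquad N^{-1/\gamma}\log R_n\to-2\min(\tau,\gamma\pi^{1/\gamma}).$$

*(ii) For the random design, $N(R^L_n)^{1/(2k)}$ and $N^{-1/\gamma}\log R^L_n$ exceed these respective limits by at most $o_P(1)$.*

So on these scales the unconditional risk is the geometric mean, over $\theta$, of the equidistant risks at the sample sizes $\nu(\theta)N$. By (ii) the loss does not appear in a conditional analysis. It is caused by rare designs, and no estimator can compensate for them.

For $f\equiv1$, call $\mathrm{eff}$ the efficiency if $\mathrm{eff}\cdot n$ equidistant points give the same asymptotics as $n$ random points. The theorems yield the following values.

| Situation | Efficiency |
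|---|---|
| case A, $a\le1/\pi$, including exact data | $\exp\{\pi^{-1}\int_0^\pi\log\nu\}\approx0.381$ |
| case A, $1/\pi<a<1/(4-\pi)$ | $1/\{\pi\Psi(a)\}$, decreasing from $0.381$ to $4/\pi-1\approx0.273$ |
| case B, exact data | $\{\pi^{-1}\int_0^\pi\nu^{1/\gamma}\}^\gamma$, between $0.381$ and $4/\pi^2\approx0.405$ |

The number $0.381$ was obtained by numerical integration. In these situations a random design needs between $2.4$ and $3.7$ times as many observations.

For $a\ge1/(4-\pi)$ we have $\Psi(a)=a$, so the two risks differ by a factor $e^{o(k)}$. Our results do not resolve factors of that size, and they do not give the efficiency for a small fixed order such as $k=2$.

## 3 Upper and lower bounds for the unconditional risk

We first rescale. Fix $\lambda\ge1$, and put $N'=N/\lambda$ and $\beta=\gamma-1$. The following notation treats both cases together.

| | case A | case B |
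|---|---|---|
| $s$ | $k$ | $(N')^{1/\gamma}$ |
| $g(x)$ | $k!\,(N'/k)^k\,r(t+sx/N')$ | $r(t+sx/N')$ |
| $m_j$ | $1$ for $j=k$, otherwise $\infty$ | $(j!/s^j)^\beta$ |
| $\phi(y)$ | $\log y$ | $-\beta y^{-1/\beta}$ |
| $\alpha$ | $1$ | $\beta/\gamma$ |
| $\phi^*(q)$ | $-1-\log q$ | $-\gamma q^{1/\gamma}$ |

The points $x_i=(T_i-t)N'/s$ have intensity $\lambda s f(t+sx/N')/f(t)$, and $s\log n=o(n)$. For $r\in\mathcal F$ we have

$$\|g^{(j)}\|_\infty\le j!\,m_j\quad\text{for all }j. \tag{3.1}$$

Further $\phi'(y)=y^{-1/\alpha}$, and $\phi^*(q)=\max_{y>0}\{\phi(y)-qy\}$ is attained at $y=q^{-\alpha}$. We also have

$$e^{s\phi(y)}\le m_jy^j\quad\text{for all }j\ge0,\ y>0, \tag{3.2}$$

which in case B follows from $x^j/j!\le e^x$.

The parameter $\eta\ge0$ will describe the error level, and in case B we always take $\eta<1$. Put

$$\Theta(\eta)=\frac1\pi\int_0^\pi\max\{\log\eta,\ \phi^*(\pi\nu(\theta))\}\,d\theta,\qquad H(x)=x\log x-x+1 .$$

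**Proposition 1:** *Let $\lambda>1$ and $\eta>0$. Let $D_n$ be the supremum of $|g(0)|$ over all $r\in\mathcal F$ with $|g(x_i)|\le\eta^s$ for all $i$. Then*

$$\limsup\frac1{2s}\log ED_n^2\le\Theta(\eta).$$

**Proof of Proposition 1:** Choose $\kappa\in(0,1)$ with $1-e^{-\lambda\kappa(1-\kappa)}>\kappa$. Divide the line into cells of length $\kappa/s$. The core of a cell is the concentric interval of relative length $1-\kappa$. Select one design point from each occupied core, and let $X^\ell$ consist of the points selected in cells inside $[-\ell,\ell]$.

For some $c>0$, every core in $[-cn/s,cn/s]$ is occupied with probability at least $\kappa$. The occupation indicators $I_j$ are negatively associated (Dubhashi and Ranjan, 1998). Hence, for numbers $\varphi_j\ge0$ attached to these cells,

$$E\exp\Big(-\sum\varphi_jI_j\Big)\le\prod Ee^{-\varphi_jI_j}\le\exp\Big\{-\kappa\sum(1-e^{-\varphi_j})\Big\}. \tag{3.3}$$

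Taking $\varphi_j=1$ shows that $P(|X^\ell|<s)\le e^{-\ell s}$ for $5\le\ell\le cn/s$ and large $s$.

Let $\epsilon$ be small and $L=\epsilon^{-3/2}$. If $|X^\ell|\ge s$, then $X^\ell$ is $\ell$-admissible in the sense of Appendix A.2, and $D_n\le(C_0\ell)^s$ by Lemma 2(i). In any case $D_n\le N^s$. Therefore

$$E\,D_n^2\,1\{|X^L|<s\}\le\sum_{\ell=L,L+1,\dots}\{C_0(\ell+1)\}^{2s}e^{-\ell s}+N^{2s}e^{s-cn}.$$

For small $\epsilon$ and large $n$ this is at most $\eta^{2s}\le e^{2s\Theta(\eta)}$.

On the complementary event we have $D_n\le D(X^L)$, in the notation of Appendix A.2. Let $\mathcal M$ be the weakly compact set of measures on $[-L,L]$ with a density $\rho\le\kappa^{-2}$, and put

$$I(\rho)=\int_{-L}^LH(\min(\rho,1))\,dx .$$

By Lemma 3, each $\rho\in\mathcal M$ has a weak neighbourhood $\mathcal U$ with the following property. For large $s$, every $L$-admissible set $X$ with $s^{-1}\sum_{x\in X}\delta_x\in\mathcal U$ satisfies

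$$D(X)^2\le\exp\big(s\{2\Theta(\eta)+I(\rho)+2\epsilon'\}\big).$$

Here $\epsilon'\to0$ as $\epsilon\to0$.

Since $H(\min(\rho,1))=\sup_{\varphi\ge0}(1-e^{-\varphi}-\varphi\rho)$, there is a continuous function $\varphi\ge0$ with

$$\int(1-e^{-\varphi}-\varphi\rho)\,dx\ge I(\rho)-\epsilon .$$

Shrink $\mathcal U$ so that its members give $\varphi$ an integral of at most $\int\varphi\rho+\epsilon$. By (3.3) and Markov's inequality, the measure of $X^L$ lies in $\mathcal U$ with probability at most $\exp(-s\{I(\rho)-2\epsilon-o(1)\})$.

Finitely many of these neighbourhoods cover $\mathcal M$. For large $s$ they also cover the measures of all $L$-admissible sets, since every limit of such measures is in $\mathcal M$. When we sum over the cover the terms $I(\rho)$ cancel. Now let $\epsilon\to0$. □

The function that attains $D_n$ depends on the design. So the lower bound needs, in addition, a prior distribution that is chosen before the design is seen.

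**Proposition 2:** *Let $\lambda=1$, $\eta\ge0$ and $\Theta(\eta)>\log\eta$. Suppose that the rescaled errors have standard deviation $\tilde\sigma\ge\eta^s$. Then the minimax risk $\tilde R_n$ for estimating $g(0)$ satisfies*

$$\liminf\frac1{2s}\log\tilde R_n\ge\Theta(\eta).$$

**Proof of Proposition 2:** Let $\epsilon$ be small. Constants $C$ may depend on $\epsilon$ but not on $n$.

*(a) A cutoff.* Put

$$1/a_l=\epsilon s\max(1,l/s)^\gamma\quad(l\geq1),\qquad L=\frac{2\gamma}{\epsilon(\gamma-1)},$$

where in case A we use $\gamma=2$ for this step only. Then $\sum a_l\le L/2$. Let $\chi$ be the convolution of $1_{[-L/2,L/2]}$ with all the uniform densities on $[-a_l,a_l]$, as in Hörmander (1983, Section 1.3). It is supported in $[-L,L]$, and it satisfies $\chi(0)=1$ and $\|\chi^{(i)}\|_\infty\le1/(a_1\cdots a_i)$.

Thus $\|\chi^{(i)}\|_\infty\le(\epsilon s)^i$ for $i\le s$. In case B and for $i>s$ we have $\|\chi^{(i)}\|_\infty\le(\epsilon e^\gamma)^i\,i!\,m_i$. It follows that

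$$\sum_{i=0}^j\frac{\|\chi^{(i)}\|_\infty}{i!}\,e^{s\phi(d)}d^{\,i-j}\le2e^{2\epsilon s}m_j\qquad\text{for }0<d\le2. \tag{3.4}$$

Indeed, for $i\le s$ apply (3.2) with index $j$. For $i>s$, which matters only in case B, apply it with index $j-i$ and use $m_im_{j-i}\le m_j$.

*(b) An analytic map.* Let $y_0(\theta)=\{\pi\nu(\theta)\}^{-\alpha}$ where $\phi^*(\pi\nu(\theta))\ge\log\eta$, and let $y_0(\theta)=\epsilon$ elsewhere. Then $\epsilon\le y_0\le2$. In the unit disc define

$$z_0(w)=\frac2\pi\int_0^\pi\frac{w\sin\theta}{1-2w\cos\theta+w^2}\,y_0(\theta)\,d\theta. \tag{3.5}$$

Its imaginary part is the Poisson integral of the odd extension of $y_0$, so it has the sign of $\operatorname{Im}w$. On $(-1,1)$ the function $z_0$ has a positive derivative and runs from $-\infty$ to $\infty$.

Use the coordinate $\zeta=\log\frac{1+w}{1-w}$. If $|\operatorname{Im}\zeta|\ge\pi/4$, then $|\operatorname{Im}z_0|\ge\epsilon/2$. Otherwise $dz_0/d\zeta$ is bounded. Hence the points $w$ with $\operatorname{dist}(z_0(w),[-L,L])<\epsilon/2$ stay away from the unit circle.

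For $\varrho<1$ close to $1$ put $z(w)=z_0(\varrho w)$ and $y(\theta)=\operatorname{Im}z(e^{i\theta})$. On the circle put

$$d(w)=\min\{2,\operatorname{dist}(z(w),[-L,L])\}\ \ge\ \max\{\epsilon/2,|\operatorname{Im}z(w)|\}.$$

Let $O$ be the outer function with $O(0)>0$ and $\log|O|=\max\{\phi(d),\log\eta\}$ on the circle. These boundary values are Lipschitz, so $O$ is continuous on the closed disc.

Formula (3.5) also holds for the pair $z,y$. Together with (2.1) it gives

$$\int_{-1}^1(1-u^2)z'(u)\,du=2\int_{-1}^1uz(u)\,du=2\int_0^\pi\nu y\,d\theta. \tag{3.6}$$

As $\varrho\to1$ we have $y\to y_0$ boundedly and almost everywhere. By Fatou's lemma we can fix $\varrho$ such that

$$\log O(0)-\int_0^\pi\nu y\,d\theta\ge\Theta(\eta)-4\epsilon. \tag{3.7}$$

*(c) A family of regression functions.* Let $\Gamma$ be the part of the circle where $\phi(d)\ge\log\eta$. For a power series $A$ with real, absolutely summable coefficients define the real function

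$$g_A(x)=\frac{\chi(x)}{2\pi i}\int_\Gamma\frac{O(w)^sA(w)z'(w)}{z(w)-x}\,dw\qquad(|x|\le L),$$

and put $g_A=0$ elsewhere. Write $\|A\|$ for the maximum of $|A|$ on the circle. Leibniz' rule and (3.4) give

$$\|g_A^{(j)}\|_\infty\le Ce^{2\epsilon s}\|A\|\,j!\,m_j .$$

So there is a factor $C_s=Ce^{2\epsilon s}\ge1$ such that $g_A/C_s$ comes from an $r\in\mathcal F$ whenever $\|A\|\le8$. In case A the additional condition holds because $\|r\|_\infty\le(2eL/N)^k$.

For $|x|\le L$ the equation $z(u)=x$ has exactly one root in the disc, and this root is real and simple. Off $\Gamma$ we have $|O|=\eta$. The residue theorem gives

$$|g_A(x)-\chi(x)O(u)^sA(u)|\le C\eta^s\|A\|. \tag{3.8}$$

*(d) The prior.* Let $g=g_A/C_s$ with $A(w)=\sum_{j\ge0}(j+1)^{-2}\xi_jw^j$ and independent standard normal $\xi_j$. Then $P(\|A\|>8)\le1/4$.

The posterior law of $g(0)$ is normal, with a variance $v^2$ that depends only on the design. Given the design, any estimator errs by at least $v/2$ with probability above $0.6$. Removing the event $\|A\|>8$, which is independent of the design, we obtain $\tilde R_n\ge Ev^2/12$.

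Suppose that $\ell$ design points lie in $[-L,L]$, and let $u_1,\dots,u_\ell$ be the corresponding roots. Put

$$B(w)=\prod_{i=1}^\ell\frac{w-u_i}{1-u_iw}=\sum_jB_jw^j .$$

The $u_i$ lie in a fixed compact subset of $(-1,1)$. Bounding $B'$ and $B''$ on the circle therefore gives $\sum(j+1)^4B_j^2\le C(1+\ell)^4$. By (3.8),

$$|g_B(x_i)|\le C\tilde\sigma,\qquad |g_B(0)|\ge O(0)^s\prod|u_i|-C\eta^s .$$

For suitable weights we have

$$v^2=\operatorname{Var}\Big\{g(0)-\sum W_ig(x_i)\Big\}+\tilde\sigma^2\sum W_i^2,$$

where the variance refers to the prior. Write $g_B(0)$ as the sum of $g_B(0)-\sum W_ig_B(x_i)$ and $\sum W_ig_B(x_i)$, and apply the Cauchy–Schwarz inequality to each part. This yields $g_B(0)^2\le CC_s^2(1+\ell)^4v^2$. Hence

$$CC_s^2\,\tilde R_n\ge\tfrac12O(0)^{2s}E\Big\{(1+\ell)^{-4}\prod u_i^2\Big\}-C\eta^{2s}.$$

By independence of the design points and (3.6),

$$E\prod u_i^2\ge\Big[1-\frac{\{1+o(1)\}s}n\int_{-1}^1(1-u^2)z'(u)\,du\Big]^n=\exp\Big\{-2s\int_0^\pi\nu y\,d\theta+o(s)\Big\}.$$

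Under the law tilted by $\prod u_i^2$, the mean of $\ell$ is $O(s)$. By Jensen's inequality the factor $(1+\ell)^{-4}$ thus costs only a power of $s$. For small $\epsilon$ the term $C\eta^{2s}$ is negligible, because $\Theta(\eta)>\log\eta$. Now (3.7) gives the lower limit $\Theta(\eta)-6\epsilon$. □

It remains to return to the original scale.

**Proof of Theorems 1 and 2:** For $b>0$ let

$$\Delta(b)=\sup\{|r(t)|:\ r\in\mathcal F,\ \max_i|r(T_i)|\le b\}.$$

Consider the functional $(r,(r(T_i))_i)\mapsto r(t)$. Extend it by the Hahn–Banach theorem to all pairs $(r,y)$, with unit ball $\mathcal F\times[-b,b]^n$. This gives weights with

$$\sup_{r\in\mathcal F}\Big|\sum W_ir(T_i)-r(t)\Big|+b\sum|W_i|\le\Delta(b). \tag{3.9}$$

In particular $R_n^L\le\Delta(b)^2$ if $\sigma\le b$.

We also need two elementary lower bounds. In case A compare $r=0$ with $r(x)=h^{k}\sin((x-t)/h)/((x-t)/h)$. In case B compare $r=0$ with $r=\sigma/\sqrt n$. The Kullback–Leibler distances are bounded, so for some $c>0$

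$$R_n\ge ch^{2k}\ \text{ in case A},\qquad R_n\ge c\sigma^2/n\ \text{ in case B}. \tag{3.10}$$

*Case A.* Passing to subsequences, assume $Nh\to a\in[0,\infty]$. Note that

$$\sigma^2=Nh\cdot h^{2k},\qquad \{k!(N'/k)^k\}^{1/k}\sim N'/e,\qquad e^{1+\Theta(a/e)}=\Psi(a).$$

Let $a<\infty$. Proposition 1 with $\eta>a/e$ and (3.9) give

$$\limsup N(ER_n^L)^{1/(2k)}\le\lambda\Psi(e\eta).$$

Let $\lambda\downarrow1$ and $\eta\downarrow a/e$. If $a<1/(4-\pi)$, the matching lower bound follows from Proposition 2 with $\eta\uparrow a/e$, or with $\eta=0$ if $a=0$. For all larger $a$, including $a=\infty$, it follows from (3.10).

For the upper bound with $a=\infty$, form $J\sim Nh/2$ disjoint subsamples of size $n_1=\lceil2/\{f(t)h\}\rceil$. By (2.2) we have $k^2/n_1\to0$. Since $\Psi(2)=2$, Proposition 1 shows that the quantities $\Delta_j=\Delta(h^k)$ of the subsamples satisfy

$$(E\Delta_j^2)^{1/(2k)}\le\{1+o(1)\}h .$$

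The average of the $J$ estimators given by (3.9) has conditional risk at most $(1+Nh/J)J^{-1}\sum\Delta_j^2$. This proves Theorem 1.

*Case B.* The asserted limit is $2\Theta(e^{-\tau})$. The upper bound follows from Proposition 1 and (3.9), with $\eta\downarrow e^{-\tau}$ and $\lambda\downarrow1$. If $\Theta(e^{-\tau})>-\tau$, use Proposition 2 with $\eta\uparrow e^{-\tau}$, or with $\eta=0$ if $\tau=\infty$. Otherwise use (3.10). □

**Proof of Theorem 3:** Take $\lambda>1$. The rescaled equidistant design has the constant limiting density $\rho=\lambda>1$. By Chebyshev's inequality, the sets $X^L$ in the proof of Proposition 1 have, in probability, the constant limiting density $(1-e^{-\lambda\kappa(1-\kappa)})/\kappa>1$. Apply Lemma 2(ii) with

$$\mu=1,\qquad v(x+iy)=\max\{\log\eta,\phi^*(\pi)\}+\pi|y| .$$

Together with (3.9) this gives the upper bounds in (i) and (ii).

For the lower bounds in (i), the function $c_n\cos(\pi nx)$ vanishes on the design and has modulus $c_n$ at $t$. It belongs to $\mathcal F$ for $c_n=(\pi n)^{-k}$ in case A, and for $c_n=\exp\{-\gamma(\pi n)^{1/\gamma}\}$ in case B. Thus $R_n\ge c_n^2$. The comparisons leading to (3.10) also remain valid, in case A provided that $a>0$. □

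## A Appendix

Throughout the Appendix $\eta>0$ is fixed. Define $y_1$ by $\phi(y_1)=\log\eta$, and put

$$\Phi(x+iy)=\phi(\max(|y|,y_1)).$$

A density on the real line is regarded as a measure in the plane, and $\nabla^2$ is the distributional Laplacian.

### A.1 On a free boundary problem

**Lemma 1:** *Let $0<\epsilon<1$ and let $\mu:\mathbb R\to[\epsilon,1]$ be Lipschitz. There is a continuous function $v$ on $\mathbb C$ with $v\ge\Phi$, $\nabla^2v\le2\pi\mu$ and*

$$2v(0)\le2\Theta(\eta)+\int H(\mu)\,dx+(6+2\pi y_1)\epsilon .$$

**Proof of Lemma 1:** Let $S=\{|\operatorname{Im}\zeta|<\pi/2\}$, let $S^+$ be its upper half, and call $\operatorname{Im}\zeta=\pi/2$ the top line.

*(a) A fixed point.* To a continuous $p:\mathbb R\to[\epsilon,1]$ we associate three functions $q$, $z$ and $V$.

The function $q$ is analytic in $0<\operatorname{Im}\zeta<\pi$. Its real part is the bounded harmonic function with boundary value $\pi p(u)$ at both $u$ and $u+i\pi$. By symmetry we can take $q$ real on the top line. Put $y(u)=q(u+i\pi/2)^{-\alpha}\ge1/\pi$.

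The function $z$ is analytic in $S$ with $z(0)=0$. Its imaginary part is the bounded harmonic function with boundary values $\pm y(u)$ at $u\pm i\pi/2$. Thus $z$ is real on $\mathbb R$, and $z'\ge2/\pi^2$ there.

The imaginary part of

$$\xi=z-iq^{-\alpha}$$

is bounded in $S^+$ and vanishes on the top line. Reflecting $\xi$ in that line shows that $z$ extends to $|\operatorname{Im}\zeta|<\pi$ with bounded imaginary part. So $z'$ is bounded on $\bar S$.

The function $V$ is harmonic in $S^+$ with $dV=\operatorname{Re}(-iq\,dz)$. On the top line $dV=q\,dy=\phi'(y)\,dy$, and we normalize $V=\phi(y)$ there. Since $\operatorname{Re}q$ is bounded, $|q|\le C(1+|\log\operatorname{Im}\zeta|)$ in $S^+$. Hence $V$ is bounded and Hölder continuous on the closure of $S^+$. All these bounds are uniform in $p$.

Let $\vartheta$ equal $0$ below $\log\eta$, equal $1$ above $\log\eta+\epsilon$, and be linear in between. Consider the map

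$$p\ \longmapsto\ \epsilon+\{\mu(z(\cdot))-\epsilon\}\,\vartheta(V(\cdot))$$

of $C(\mathbb R,[\epsilon,1])$ into itself. By dominated convergence in the Poisson integrals, it is continuous for locally uniform convergence. Its range is equicontinuous. The Schauder–Tychonoff theorem gives a fixed point $p$, which we use from now on. This $p$ is Hölder continuous, so $q$ is continuous up to the real line.

*(b) The function $v$.* On the real line $\operatorname{Im}\xi=-\operatorname{Re}q^{-\alpha}<0$. Hence $\operatorname{Im}\xi<0$ in $S^+$, and Hopf's lemma gives $\xi'>0$ on the top line. There $z=\xi+iy$, so the image of the top line is a graph. Also $\operatorname{Re}z\to\pm\infty$ at the two ends of $S$. By the argument principle, $z$ maps $S$ conformally onto the region $\Omega$ between this graph and its mirror image.

Define $v=V\circ z^{-1}$ on the upper half of $\Omega$, put $v(x+iy)=\phi(y)$ above it, and extend $v$ evenly in $y$. In the upper half of $\Omega$ we have $v_y+iv_x=q\circ z^{-1}$. So $v$ is $C^1$ across the graph. Since $\phi$ is concave,

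$$\nabla^2v\le2\pi\tilde\mu,\qquad\text{where }\tilde\mu=p\circ z^{-1}\le\mu,$$

and $\nabla^2v=2\pi\tilde\mu$ in $\Omega$.

From $\operatorname{Im}\xi<0$ we get $\operatorname{Im}z\le(\operatorname{Re}q)^{-\alpha}$, that is, $v_y\le\phi'(y)$. Integrating downwards from the graph gives $v\ge\phi(|y|)$.

The open set $\{v<\log\eta\}$ therefore lies in $|y|<y_1$, and $\tilde\mu=\epsilon$ at its real points. On this set $v-\pi\epsilon|y|$ is bounded and superharmonic. The minimum principle gives $v\ge\log\eta-\pi\epsilon y_1$. Thus $v+\pi\epsilon y_1$ will be the required function once we prove

$$2v(0)\le2\Theta(\eta)+\int H(\mu)\,dx+6\epsilon. \tag{A.1}$$

*(c) The value at the origin.* We may assume $v(0)>\log\eta+2\epsilon$. The Green function $G_\Omega$ with pole at $0$ satisfies $G_\Omega(z(u))=\log|\coth(u/2)|$, so it is integrable on $\mathbb R$. Moreover $\tilde\mu=\mu$ wherever $v\ge\log\eta+\epsilon$. Hence there is a finite, possibly empty, union $K$ of compact intervals with

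$$v\le\log\eta+2\epsilon\ \text{ on }K,\qquad\int_{\mathbb R\setminus K}G_\Omega\,(\mu-\tilde\mu)\,dx\le\epsilon .$$

Let $G\le G_\Omega$ and $\omega$ be the Green function and the harmonic measure of $\Omega\setminus K$ at $0$, with $G=0$ on $K$. The Riesz representation gives

$$v(0)=\int v\,d\omega-\int G\tilde\mu\,dx\le\int v\,d\omega-\int G\mu\,dx+\epsilon. \tag{A.2}$$

In the upper half of $\Omega$ choose $\theta$ such that $w=e^{-G+i\theta}$ is analytic and $\theta=0$ just to the right of the origin. Then $\theta=\pi$ just to the left of it. By symmetry, $\theta$ is locally constant on $\mathbb R\setminus(K\cup\{0\})$. On $K$ and on the graph, traversed counterclockwise, the Cauchy–Riemann equations give $d\theta=\pi\,d\omega$, where each boundary piece is counted together with its mirror image. There is no jump at the two ends of $\Omega$, because $G$ and its gradient decay exponentially.

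So $\theta$ increases from $0$ to $\pi$ along the boundary, and $w$ takes its values in the upper half disc. Let $E$ be the interval of values of $\theta$ on the graph, and regard the height $y$ of the graph as a function on $E$. Then

$$\int v\,d\omega\le\frac1\pi\int_E\phi(y)\,d\theta+\frac1\pi\int_{(0,\pi)\setminus E}\log\eta\,d\theta+2\epsilon. \tag{A.3}$$

Now consider

$$\psi(w)=\frac1\pi\int_{-1}^1(1-u^2)\operatorname{Im}\Big(\frac1{u-w}-\frac w{1-uw}\Big)\,du .$$

This function is harmonic in the upper half disc and has the same boundary values as the superharmonic function $1-|w|^2$. Hence $\psi\le1-|w|^2$. At $w=e^{i\theta}$ its inner normal derivative is

$$\frac2\pi\int_{-1}^1(1-u^2)\frac{\partial}{\partial u}\Big(\frac{u\sin\theta}{1-2u\cos\theta+u^2}\Big)\,du=2\nu(\theta).$$

The function $\tilde\psi=\psi\circ w\circ z$ is bounded and harmonic in $S^+$ and vanishes on the top line. The function $\operatorname{Im}z$ is bounded and harmonic in $S^+$ and vanishes on the real line. For either function, the inner normal derivative on the line where it vanishes is the convolution of its other boundary values with the even kernel $\pi^{-1}\cosh^{-2}$. Tonelli's theorem therefore gives

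$$\int(1-e^{-2G})\,dx\ \ge\ \int\tilde\psi(u)z'(u)\,du=\int y(u)\,\partial_n\tilde\psi(u+i\pi/2)\,du=2\int_E\nu y\,d\theta. \tag{A.4}$$

Finally $2G\mu+H(\mu)\ge1-e^{-2G}$ pointwise. Combining this with (A.2) to (A.4) yields

$$2v(0)-\int H(\mu)\,dx\le\frac2\pi\int_E\{\phi(y)-\pi\nu y\}\,d\theta+\frac2\pi\int_{(0,\pi)\setminus E}\log\eta\,d\theta+6\epsilon .$$

Since $\phi(y)-\pi\nu y\le\phi^*(\pi\nu)$, this proves (A.1). □

### A.2 On functions which are small at the design points

Fix $\kappa\in(0,1)$ and put $\delta=\kappa^2/(2s)$. A finite set $X$ is called *$L$-admissible* if it has at least $s$ points and the intervals $(x-\delta,x+\delta)$, $x\in X$, are disjoint and contained in $[-L,L]$. Let $D(X)$ be the supremum of $|g(0)|$ over all $g$ that satisfy (3.1) on $[-L,L]$ and $|g|\le\eta^s$ on $X$.

We write $X_s\to\rho$ if $s^{-1}\sum_{x\in X_s}\delta_x$ converges weakly to the density $\rho$ as $s\to\infty$. Let $U^\rho(z)=\int\log|z-x|\,\rho(x)\,dx$, and let $\|\cdot\|_L$ be the supremum norm on the disc $|z|\le L$.

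**Lemma 2:** *(i) There is a constant $C_0$, depending only on $\eta$ and $\kappa$, such that $D(X)\le(C_0L)^s$ for all $L\ge1$ and all $L$-admissible $X$.*

*(ii) Let $\epsilon$ be sufficiently small and $L=\epsilon^{-3/2}$. Let $X_s$ be $L$-admissible with $X_s\to\rho$. Let $v\ge\Phi$ be continuous with $\nabla^2v\le2\pi\mu$ for a bounded density $\mu$, and put $\hat\mu=(\mu+\epsilon-\rho)_+1_{[-L,L]}$. Then*

$$\limsup s^{-1}\log D(X_s)\le v(0)+\epsilon+2\|U^{\hat\mu}\|_L .$$

**Proof of Lemma 2:** All estimates are uniform in $g$. Put $J(y)=k$ in case A and $J(y)=s\max(|y|,y_1)^{-1/\beta}$ in case B. Extend $g$ to the disc $|z|\le L$ by

$$F(x+iy)=\sum_{j\ge0}c_j(y)\,g^{(j)}(x)\frac{(iy)^j}{j!},\qquad c_j(y)=\min\{1,(J(y)-j)_+\}.$$

(i) In case B we have $|g|\le1$. Moreover each nonzero term of $F$ is at most $(j!/J^j)^\beta\le1$ in modulus, so $|F|=O(s)$.

In case A let $P$ be the polynomial of degree less than $k$ that interpolates $g$ at $k$ points of $X$. Lagrange's formula gives, on the disc,

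$$|P|\le\eta^k\frac{(2L/\delta)^{k-1}}{(k-1)!}\le(4e\eta L/\kappa^2)^k .$$

By Rolle's theorem $(g-P)^{(j)}$ has $k-j$ zeros, so it is bounded by $k!(2L)^{k-j}/(k-j)!$. Hence $|F-P|\le(3L)^k$.

This proves (i). It also shows that in both cases $|F|\le(C_0L)^s$ on the disc for large $s$.

(ii) Almost everywhere,

$$2\bar\partial F=\sum_j\big\{(c_j-c_{j+1})g^{(j+1)}(x)+ic_j'\,g^{(j)}(x)\big\}\frac{(iy)^j}{j!}.$$

In case A only the term with $g^{(k)}$ remains. In case B only indices with $|j-J(y)|\le2$ contribute. For these $c_j'=O(s)$, and by Stirling's formula

$$m_j\max(|y|,y_1)^j=(j!/J^j)^\beta=e^{s\Phi+o(s)} .$$

So in both cases $|\bar\partial F|\le|y|\,e^{s\Phi+o(s)}$.

Let $\chi_0$ be a smooth function with values in $[0,1]$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge1$. Put

$$\tilde F(z)=F(z)-\sum_{x\in X_s}g(x)\chi_0\Big(\frac{z-x}\delta\Big),\qquad\Pi(z)=\prod_{x\in X_s}(z-x),\qquad Q=\tilde F/\Pi .$$

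The function $\tilde F$ vanishes on $X_s$ and is complex differentiable at these points. Hence $Q$ is continuous. Since $\Phi\ge\log\eta$,

$$|\bar\partial\tilde F|\le\operatorname{dist}(z,X_s)\,e^{s\Phi+o(s)}. \tag{A.5}$$

We claim that, uniformly on the disc,

$$|\Pi(z)|=\operatorname{dist}(z,X_s)\,e^{sU^\rho(z)+o(s)}. \tag{A.6}$$

For the truncated kernel $\log\max(|z-x|,b)$ with $b>0$, the convergence of the potentials follows from $X_s\to\rho$. The $(j+1)$-th nearest point of $X_s$ has distance at least $j\delta$ from $z$. So, once the nearest point is omitted, truncation changes the sum by at most $\sum_{j\ge1}\log^+\{b/(j\delta)\}\le b/\delta=O(bs)$. Letting $b\to0$ proves (A.6).

To control the boundary of the disc we use

$$v_0(x+iy)=\operatorname{Re}(1+|y|+ix)^{3/4}.$$

It satisfies $v_0(0)=1$ and $v_0(z)\ge|z|^{3/4}/3$. Its Laplacian is a density on the real line bounded by $3/2$. Therefore

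$$\Lambda=v+\epsilon v_0-U^\rho-U^{\hat\mu}+\|U^{\hat\mu}\|_L$$

is continuous and superharmonic in the disc, and $\Lambda+U^\rho\ge\Phi+\epsilon v_0$. On $|z|=L$ the right side is at least $\log\eta+\epsilon^{-1/8}/3$. For small $\epsilon$ this exceeds $\log(C_0L+\eta)$.

By (A.5) and (A.6) we can add a constant of size $o(s)$ to $s\Lambda$ and obtain a function $\Lambda_s$ with

$$|\bar\partial Q|\le e^{\Lambda_s}\ \text{ in the disc},\qquad|Q|\le e^{\Lambda_s}\ \text{ on its boundary}.$$

Let $\mathcal O$ be the open set where $|Q|>e^{\Lambda_s}$. The function $1_{\mathcal O}\,\bar\partial Q/Q$ is bounded by $1$. Its Cauchy transform $c(z)$ is thus continuous, with $|c|\le2L$ and $\bar\partial c=\bar\partial Q/Q$ in $\mathcal O$. By Weyl's lemma $Qe^{-c}$ is analytic in $\mathcal O$, the points of $X_s$ being removable.

Hence $\log|Qe^{-c}|-\Lambda_s$ is subharmonic in $\mathcal O$ and at most $2L$ on its boundary. It follows that $|Q|\le e^{\Lambda_s+4L}$ in the whole disc. Evaluating at the origin and using (A.6) gives

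$$|g(0)|\le\eta^s+\exp\big(s\{\Lambda(0)+U^\rho(0)\}+o(s)\big).$$

Since $v(0)\ge\log\eta$, this proves (ii). □

**Lemma 3:** *Let $\epsilon$ be sufficiently small and $L=\epsilon^{-3/2}$. If $X_s$ is $L$-admissible and $X_s\to\rho$, then*

$$\limsup\frac2s\log D(X_s)\le2\Theta(\eta)+I(\rho)+\epsilon',$$

*where $\epsilon'>0$ does not depend on $\rho$ and tends to $0$ with $\epsilon$.*

**Proof of Lemma 3:** Let $M=2\log(C_0L/\eta)=O(\log(1/\epsilon))$. If $I(\rho)\ge M$, the assertion follows from Lemma 2(i) and $\Theta(\eta)\ge\log\eta$.

Otherwise let $\rho_1=\min(\rho,1)$. Put $\mu=\max(\rho_1-\epsilon,\epsilon)$ on $[-L,L]$ and $\mu=1$ elsewhere. Convexity of $H$ and of $-\log$ gives, on $[-L,L]$,

$$H(\mu)-H(\rho_1)\le\epsilon\log(1/\mu)\le2\epsilon\log(1/\epsilon)\,(1-\rho_1+\epsilon).$$

Since $H(\rho_1)\ge(1-\rho_1)^2/2$, the Cauchy–Schwarz inequality shows that

$$\int H(\mu)\,dx\le I(\rho)+4\epsilon\log(1/\epsilon)\big(\sqrt{LM}+L\epsilon\big).$$

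The last term tends to $0$ with $\epsilon$.

Further $\hat\mu\le2\epsilon\,1\{\rho<2\epsilon\}$, and the set $\{\rho<2\epsilon\}\subset[-L,L]$ has measure at most $2M$. Hence

$$\|U^{\hat\mu}\|_L\le4\epsilon\{M\log(2L)+1\},$$

which also tends to $0$.

Finally approximate $\mu$ in $L^1$ by a Lipschitz function with values in $[\epsilon,1]$. This changes both bounds arbitrarily little. Inserting the function $v$ of Lemma 1 into Lemma 2(ii) completes the proof. □
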